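# Principal-Part Decompositions of Dirichlet-to-Neumann Maps for Planar Elliptic Systems: Existence and Minimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dirichlet-to-Neumann (DtN) map becomes accessible to a low-rank neural operator once its singular part has been removed analytically. Ling, Ying and Zhou justified this strategy for the planar Laplace equation, where subtracting one Fourier multiplier leaves a smoothing operator. We determine how far their theorem extends among second-order strongly elliptic systems in the plane. A geometry-independent principal part exists exactly when the surface impedances are constant and there are no lower-order terms. This includes all homogeneous anisotropic elastic materials in equilibrium. We then allow the principal part to contain auxiliary states, each evaluated by FFT. For an $m\times m$ system with analytic coefficients, the least number of states that leaves a smoothing remainder is $\rho-m$ on every smooth curve, where $\rho$ is the rank of the logarithmic coefficient of the fundamental solution. For the Helmholtz equation, $\rho$ is infinite. There we construct an explicit principal part with $2q$ states that improves the rank-$r$ error from order $r^{-1}$ to order $r^{-(2q+1)}$. Its exponent and asymptotic constant are both optimal.

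## 1 Introduction

Impedance imaging, substructuring and scattering computations all require the map from boundary values to boundary fluxes. When the domain changes often, it is attractive to learn this DtN map once for a whole family of shapes. However, the map has order one, so no finite-rank model approximates it in the $L^2$ operator norm.

The Principal-Part Decomposed Neural Operator of Ling, Ying and Zhou [1] avoids this obstacle. For the Laplace equation inside a smooth curve $X$, it uses the splitting
$$\Lambda_X=|D|+\mathcal R_X ,$$
where $|D|$ multiplies the $n$-th Fourier coefficient by $|n|$. The theory rests on the statement that $\mathcal R_X$ is smoothing [1, Theorem 5.1]. Smoothness of its kernel then gives low-rank approximation with a fixed trunk at any algebraic rate [1, Theorem 5.2].

The same splitting is proposed in [1] for other equations and tested on the Helmholtz equation, but the smoothing theorem is proved only for the Laplacian. We ask which equations satisfy that theorem, and how large the principal part must be for those that do not.

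The paper makes three contributions. (i) We extend the smoothing theorem, with a single geometry-independent multiplier, to the largest possible class of second-order strongly elliptic planar systems. (ii) For every such system with analytic coefficients, we find the exact number of auxiliary states needed for a smoothing remainder. This number is independent of the curve, and [1, Theorem 5.1] is an instance in which it is zero. (iii) For Helmholtz-type equations we construct the asymptotically best principal part with $2q$ states. It restores fixed-trunk approximation at any prescribed algebraic rate.

## 2 Related Work

**Operator Learning on Varying Geometries.** Besides [1], recent approximation results cover shape-to-solution maps [2], DtN maps with varying conductivity [3], and Neumann–Poincaré operators in the operator norm [4]. Our subject is the analytic step that precedes such an approximation.

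**Structure of Planar DtN Maps.** The smoothing property for the Laplacian goes back to Rozenblyum and to Guillemin and Melrose (see [5]), and it holds on Riemannian surfaces [6]. With a potential, a term of order $-1$ appears in the symbol [7]. The surface impedance and its rotation invariance belong to the Stroh and Barnett–Lothe formalism [8]. For isotropic elasticity, leading Fourier multipliers are used in [9], and related smooth-kernel decompositions in [10]. To our knowledge, the classification and the state count proved below are new.

**Rational Boundary Conditions and Laplace Invariants.** Continued fractions and auxiliary variables are standard tools for absorbing boundary conditions [11, 12]. Our construction for Helmholtz-type equations restricts the cascade of Laplace and Darboux [13] to the boundary curve. It is classical that a terminating cascade gives finite formulas for solutions and Riemann functions [13, 14]. We also borrow the constant-rank realization argument of linear systems theory [15], and the calculus of operators $U\partial^{-1}W$ used for constrained KP hierarchies [16].

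## 3 Background

### 3.1 Dirichlet-to-Neumann Maps

Let $\mathcal O\subset\mathbb R^2=\mathbb C$ be open and connected. Summing over repeated indices, consider
$$Lu=\partial_iF^iu+B^j\partial_ju+Qu,\qquad F^iu=A^{ij}\partial_ju+C^iu. \tag{1}$$
The coefficients are smooth complex $m\times m$ matrices. We assume strong ellipticity: $\operatorname{Re}\,\eta^*A^{ij}\xi_i\xi_j\eta>0$ for all nonzero $\xi\in\mathbb R^2$ and $\eta\in\mathbb C^m$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A smooth counterclockwise embedding $X:\mathbb T\to\mathcal O$, with image $\Gamma$ and interior $\Omega$, is *admissible* if $\overline\Omega\subset\mathcal O$ and the Dirichlet problem in $\Omega$ is uniquely solvable. Small circles are admissible by Gårding's inequality. With $N=(X_2',-X_1')$, define
$$\Lambda_Xf=N_i\,(F^iu)\circ X,\qquad\text{where } Lu=0\text{ in }\Omega,\quad u\circ X=f .$$
As in [1], the flux is thus weighted by $|X'|$.

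We write $\partial=d/ds$, and $\Pi_\pm$ for the projections onto the modes $e^{ins}$ with $\pm n>0$. An operator is *smoothing* if it is bounded between any two Sobolev spaces on $\mathbb T$. The best rank-$r$ error of an operator $T$ is
$$e_r(T)=\inf_{\operatorname{rank}T'\le r}\|T-T'\|_{L^2\to L^2}\in[0,\infty].$$

### 3.2 Impedances and Logarithmic Rank

Strong ellipticity makes the frozen half-line Dirichlet problems uniquely solvable. Consequently there are unique matrices $M_\pm(x)$ with spectrum in $\{\pm\operatorname{Im}\lambda>0\}$ such that
$$A^{11}+(A^{12}+A^{21})M_\pm+A^{22}M_\pm^2=0 .$$
The *impedances* are
$$Z_\pm=-(A^{21}+A^{22}M_\pm). \tag{2}$$
The graphs of $M_\pm$ are complementary spectral subspaces of the companion matrix. Hence $M_+-M_-$ and $Z_+-Z_-$ are invertible.

The kernel of a fundamental solution, or of any parametrix, has the form
$$G(x,y)\sim E(x,y)\log|x-y|+\text{terms homogeneous in }x-y .$$
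The Taylor series of $E$ along the diagonal is determined by $L$; see Appendix A.2.

**Definition 3.1 (Logarithmic rank).** The number $\rho(x)\in\mathbb N\cup\{\infty\}$ is the rank of the infinite block matrix $\big(\partial_x^\alpha\partial_y^\beta E(x,x)\big)_{\alpha,\beta}$.

For the Laplacian, $Z_\pm=\mp i$, $E=1/2\pi$ and $\rho=1$.

## 4 Proposed Method

### 4.1 Decomposition of the DtN Maps

A *principal part with $q_++q_-$ states* is an operator
$$\mathcal P=\sum_\pm\Big(a_\pm\partial+b_\pm+c_\pm(\partial-\Theta_\pm)^{-1}d_\pm\Big)\Pi_\pm . \tag{3}$$
Here $a_\pm,b_\pm,c_\pm,d_\pm$ are smooth periodic matrix functions, and $\Theta_\pm$ is a constant $q_\pm\times q_\pm$ matrix. All of them may depend on $X$. The inverse denotes the multiplier $(in-\Theta_\pm)^{-1}$, set to zero at the finitely many singular $n$. Thus $\mathcal P$ is applied by FFTs and pointwise products.

A periodic matrix $\mathsf A(s)$ may replace $\Theta$. Indeed, Floquet's theorem gives $\partial-\mathsf A=P(\partial-\Theta)P^{-1}$ with $P$ periodic, and we define $(\partial-\mathsf A)^{-1}$ accordingly.

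The format is robust. Take any finite sum of compositions of pointwise products and multipliers that are rational in $n$ on each half-line. If it has order at most one, it has the form (3) up to a smoothing operator (Appendix A.1).

### 4.2 Explicit Principal Parts for Helmholtz-Type Equations

Let $L=\Delta+V$ with $V$ smooth and $F^i=\partial_i$. Its Laplace invariants are
$$h_0=\tfrac14V,\qquad \tau_j=h_0\cdots h_{j-1},\qquad h_j=h_{j-1}+\partial_z(\partial_{\bar z}\tau_j/\tau_j),$$
with $\tau_0=1$. For the Helmholtz equation, $V=k^2$ and every $h_j$ equals $k^2/4$.

Suppose that $h_0,\dots,h_{q-1}$ have no zeros on $\Gamma$. Regard $X$ as complex-valued, and evaluate all coefficients at $X(s)$. Let $\mathsf A_+$ be the $q\times q$ tridiagonal matrix with
$$(\mathsf A_+)_{j,j-1}=-X'h_{j-1},\qquad(\mathsf A_+)_{jj}=\overline{X'}\,\partial_{\bar z}\tau_j/\tau_j,\qquad(\mathsf A_+)_{j,j+1}=\overline{X'} .$$
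Obtain $\mathsf A_-$ by exchanging $X'$ with $\overline{X'}$ and $\partial_{\bar z}$ with $\partial_z$. Set $\mathcal P_X^{(0)}=|D|$ and
$$\mathcal P^{(q)}_X=|D|-2i\,\overline{X'}\big[(\partial-\mathsf A_+)^{-1}\big]_{11}X'h_0\,\Pi_+ +2i\,X'\big[(\partial-\mathsf A_-)^{-1}\big]_{11}\overline{X'}h_0\,\Pi_- . \tag{4}$$
This principal part has $2q$ states.

Its *unrolled version* replaces each inverse by $\sum_{j=0}^{2q}(\partial^{-1}\mathsf A_\pm)^j\partial^{-1}$. It differs from (4) by an operator of order $-2q-2$, and it uses only geometry-independent multipliers.

### 4.3 Extension to Other Domains

The proofs depend only on the symbol of the DtN map, which is local. The decompositions therefore hold on each boundary component of a multiply connected domain, oriented with the domain on its left. They also hold for the radiating exterior Helmholtz problem. With the normal convention of [1], one exchanges $\Pi_+$ and $\Pi_-$ in (3), so that $|D|$ becomes $-|D|$.

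## 5 Theoretical Analysis

We first decide when one operator serves all curves. We then count the states needed for a smoothing remainder. Finally we find the best rank error when fewer states are available. All proofs are in Appendix B.

**Theorem 5.1 (Geometry-independent principal parts).** *For the system (1), the following are equivalent.*

*(a) There is a linear operator $\mathcal P$ such that $\Lambda_X-\mathcal P$ is smoothing for every admissible $X$.*

*(b) There is a linear operator $\mathcal P$ such that $e_r(\Lambda_X-\mathcal P)=o(1/r)$ for every admissible circle $X(s)=x_0+\varepsilon e^{is}$.*

*(c) The matrices $Z_+$ and $Z_-$ are constant, and $B^j=C^i=Q=0$.*

*In this case one may take $\mathcal P=Z_+\partial\,\Pi_++Z_-\partial\,\Pi_-$.*

For the Laplacian, (c)⇒(a) is the smoothing theorem of [1]. No structure is assumed of $\mathcal P$ in (b). The equivalence therefore exhibits a gap: a universal principal part either can give every algebraic rate or cannot beat $1/r$.

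**Theorem 5.2 (Mapping property of the remainder for general systems).** *Let $X$ be admissible.*

*(a) If $\mathcal P$ has the form (3) and $\Lambda_X-\mathcal P$ is smoothing, then $q_++q_-\ge\rho(x)-m$ for every $x\in\Gamma$.*

*(b) If $\rho$ is finite and constant on $\Gamma$, there is a principal part $\mathcal P_X$ with exactly $\rho-m$ states such that $\Lambda_X-\mathcal P_X$ is smoothing.*

*(c) If the coefficients are real analytic, then $\rho$ is constant on $\mathcal O$. The least number of states is then $\rho-m$ on every admissible curve, and no finite number suffices when $\rho=\infty$.*

The size of the analytic part of the model can thus be read from the free-space fundamental solution, before any geometry is chosen. When it is infinite, there is a trade-off between states and rank.

**Theorem 5.3 (Optimal low-rank approximation for Helmholtz-type equations).** *Let $L=\Delta+V$, let $q\ge0$, and let $X$ be an admissible curve on which $h_0,\dots,h_{q-1}$ have no zeros. Put*
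$$K_q(X)=2\left(\frac1\pi\int_{\mathbb T}\Big(|\tau_{q+1}\circ X|\,|X'|^{2q+2}\Big)^{\frac1{2q+1}}ds\right)^{2q+1}.$$

*(a) The remainder $\Lambda_X-\mathcal P_X^{(q)}$ maps $H^\sigma$ to $H^{\sigma+2q+1}$ for every $\sigma$, and*
$$\lim_{r\to\infty}r^{2q+1}e_r\big(\Lambda_X-\mathcal P^{(q)}_X\big)=K_q(X).$$

*(b) Every principal part $\mathcal P$ with at most $2q$ states satisfies*
$$\liminf_{r\to\infty}r^{2q+1}e_r(\Lambda_X-\mathcal P)\ge K_q(X).$$

*(c) A smoothing remainder requires at least $2q$ states. If $h_q$ vanishes near $\Gamma$, then $\Lambda_X-\mathcal P_X^{(q)}$ is smoothing.*

The lower bound allows the trunk to depend on the curve. The exponent is nevertheless reached by a fixed trunk, as the architecture of [1] requires. Let $S_r$ project onto the first $r$ Fourier basis vectors of $L^2(\mathbb T;\mathbb C^m)$, ordered by $|n|$.

**Corollary 5.4 (Fixed-trunk approximation).** *The remainder $\mathcal R_X$ satisfies*
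$$\|\mathcal R_X-S_r\mathcal R_X\|_{L^2\to L^2}+r^{-1/2}\|\mathcal R_X-S_r\mathcal R_X\|_{L^2\to L^\infty}\le Cr^{-p}$$
*for every $p$ in the settings of Theorems 5.1(c) and 5.2(b), and for $p=2q+1$ in the setting of Theorem 5.3. For the multiplier of Theorem 5.1 and for the unrolled version of (4), the constant is uniform over $C^\infty$-compact families of curves satisfying the hypotheses.*

## 6 Examples

### 6.1 Elasticity and Anisotropic Conduction

Every constant-coefficient system without lower-order terms satisfies Theorem 5.1(c). For the Lamé system, the displacement-to-traction map of any smooth domain equals
$$\frac{2\mu}{\lambda+3\mu}\left[(\lambda+2\mu)|D|+\mu\begin{pmatrix}0&-1\\1&0\end{pmatrix}\partial\right]$$
plus a smoothing operator. For a real symmetric conductivity tensor $A(x)$ one has $Z_\pm=\mp i\sqrt{\det A}$. A universal principal part then exists exactly when $\det A$ is constant.

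### 6.2 Helmholtz Equation

Here $E=J_0(k|x-y|)/2\pi$, and $\rho=\infty$ for $k>0$ by Graf's addition theorem. Suppose $X$ has constant speed, and let $\ell=k|\Gamma|/2\pi$ be its length in wavelengths. For fixed $k$ and $q$, Theorem 5.3 gives
$$e_r\big(\Lambda_X-\mathcal P_X^{(q)}\big)\sim\ell\,(\ell/r)^{2q+1}\qquad(r\to\infty).$$
The splitting used in [1] is the case $q=0$. Its remainder is not smoothing, and its error has exact order $1/r$. Two states already give order $r^{-3}$. Up to a smoothing operator,
$$\mathcal P^{(1)}_X=|D|-\frac{k^2}{2}\Big(\overline{X'}\,|D|^{-1}X'\,\Pi_++X'\,|D|^{-1}\overline{X'}\,\Pi_-\Big).$$

### 6.3 Graded Media

Let $V$ be analytic. Apply Theorems 5.2(c) and 5.3(c) on small circles that avoid the zeros of the relevant invariants. This gives $\rho=2l+1$ if $h_l$ is the first invariant that vanishes identically, and $\rho=\infty$ if there is none.

For Maxwell's fish-eye, $V=4l(l+1)/(1+|x|^2)^2$ with $l\in\mathbb N$, induction gives
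$$h_j=\frac{l(l+1)-j(j+1)}{(1+|x|^2)^2}.$$
Exactly $2l$ states are therefore necessary and sufficient on every admissible curve.

## 7 Conclusion

The smoothing theorem behind principal-part neural operators is governed by two local invariants of the equation. The impedance, together with the lower-order terms, decides whether one multiplier serves all shapes. The logarithmic rank gives the exact number of auxiliary states. For the Helmholtz equation, each additional pair of states gains two powers of the rank, and no larger gain is possible.

The results concern smooth planar curves and fixed coefficients. The lower bounds of Theorems 5.2 and 5.3 refer to the format (3); on a circle, for instance, the Helmholtz DtN map is itself a non-rational multiplier. Training and high-frequency limits are not treated here.

## References

1. S. Ling, W. Ying, H. Zhou. Principal-part decomposition for neural operator learning of Dirichlet-to-Neumann maps. arXiv:2606.25952.
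2. H. Harbrecht, C. Schwab. Neural shape operator surrogates – expression rate bounds. arXiv:2604.18012.
3. P.-Y. Kow, A. Aspri, E. Francini, J.-N. Wang. Quantitative approximation theorem of neural operators for the Dirichlet-to-Neumann map. arXiv:2610.35404.
4. D. Choi, D. Han, M. Lim. Neural approximation of Neumann–Poincaré operators in the operator norm. arXiv:2612.45983.
5. J. Edward. An inverse spectral result for the Neumann operator on planar domains. *J. Funct. Anal.* 111 (1993).
6. A. Girouard, L. Parnovski, I. Polterovich, D. Sher. The Steklov spectrum of surfaces: asymptotics and invariants. *Math. Proc. Cambridge Philos. Soc.* 157 (2014).
7. J. Lagacé, S. St-Amant. Spectral invariants of Dirichlet-to-Neumann operators on surfaces. *J. Spectr. Theory* 11 (2021).
8. K. Tanuma. Stroh formalism and Rayleigh waves. *J. Elasticity* 89 (2007).
9. V. Domínguez, C. Turc. Boundary integral equation methods for the solution of scattering and transmission 2D elastodynamic problems. *IMA J. Appl. Math.* 87 (2022).
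10. K. Ando, H. Kang, Y. Miyanishi. Convergence rate for eigenvalues of the elastic Neumann–Poincaré operator on smooth and real analytic boundaries in two dimensions. arXiv:1903.07084.
11. B. Engquist, A. Majda. Absorbing boundary conditions for the numerical simulation of waves. *Math. Comp.* 31 (1977).
12. T. Hagstrom, S. I. Hariharan. A formulation of asymptotic and exact boundary conditions using local operators. *Appl. Numer. Math.* 27 (1998).
13. G. Darboux. *Leçons sur la théorie générale des surfaces*, vol. II. Gauthier-Villars, 1889.
14. K. W. Bauer, S. Ruscheweyh. *Differential Operators for Partial Differential Equations and Function Theoretic Applications*. Springer, 1980.
15. L. M. Silverman. Realization of linear dynamical systems. *IEEE Trans. Automat. Control* 16 (1971).
16. W. Oevel, W. Strampp. Constrained KP hierarchy and bi-Hamiltonian structures. *Comm. Math. Phys.* 157 (1993).
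17. J. Saranen, G. Vainikko. *Periodic Integral and Pseudodifferential Equations with Numerical Approximation*. Springer, 2002.
18. M. Sh. Birman, M. Z. Solomyak. Asymptotic behavior of the spectrum of pseudodifferential operators with anisotropically homogeneous symbols. *Vestnik Leningrad. Univ.* no. 13 (1977).
19. F. Treves. *Introduction to Pseudodifferential and Fourier Integral Operators*, vol. 1, Chapter III. Plenum, 1980.
20. J. M. Lee, G. Uhlmann. Determining anisotropic real-analytic conductivities by boundary measurements. *Comm. Pure Appl. Math.* 42 (1989).
21. G. C. Hsiao, W. L. Wendland. *Boundary Integral Equations*, Chapter 7. Springer, 2008.
22. R. T. Seeley. Singular integrals and boundary value problems. *Amer. J. Math.* 88 (1966).

## A Details of the Symbol Calculus

This appendix fixes notation and states the standard results used in the proofs.

### A.1 Symbols on the Circle

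Let $\mathfrak F$ consist of the formal series $\sum_{j\le j_0}a_j(s)\partial^j$ with smooth matrix coefficients, multiplied by the rule $\partial a=a\partial+a'$. A series with invertible leading coefficient is invertible.

A classical pseudodifferential operator $T$ of integer order on $\mathbb T$ has unique symbols $T_\pm\in\mathfrak F$ with $T\sim T_+\Pi_++T_-\Pi_-$. The maps $T\mapsto T_\pm$ are multiplicative, and $T$ is smoothing exactly when both symbols vanish [17]. If $T$ has order $-p<0$, with coefficients $a_\pm$ of $\partial^{-p}$, then [18]
$$\lim_{r\to\infty} r^pe_r(T)=\left(\frac1{2\pi}\int_{\mathbb T}\big(\operatorname{tr}|a_+|^{1/p}+\operatorname{tr}|a_-|^{1/p}\big)\,ds\right)^p. \tag{5}$$
If a coefficient of nonnegative order is nonzero, then $T$ is not compact.

Each $T\in\mathfrak F$ is the sum of a differential part and an *integral part* $\sum_{j\ge0}a_j\partial^{-j-1}$. Its *formal kernel* and *jet matrix* are
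$$\kappa_T(s,t)=\sum_{j\ge0}a_j(s)\frac{(s-t)^j}{j!},\qquad \mathbf M_T(s)=\big(\partial_s^i\partial_t^j\kappa_T(s,s)\big)_{i,j\ge0}.$$
The formal kernel of $a\partial^{-1}b$ is the Taylor expansion of $a(s)b(t)$ at $t=s$. If $\Phi'=\mathsf A\Phi$ with $\Phi$ invertible, then
$$c(\partial-\mathsf A)^{-1}d=c\Phi\,\partial^{-1}\,\Phi^{-1}d .$$
The rank of the jet matrix of this series is therefore at most the size of $\mathsf A$.

Series of the form "differential part plus $c(\partial-\mathsf A)^{-1}d$" include all rational functions of $\partial$. They are closed under sums and products: use block diagonal and block triangular matrices $\mathsf A$, and absorb factors $\partial$ by writing $\partial=(\partial-\mathsf A)+\mathsf A$. This proves the claim at the end of Section 4.1.

Convolution with $\log|2\sin(s/2)|$ is the multiplier $-\pi/|n|$ for $n\ne0$. Expanding a smooth function $\kappa(s,t)$ in powers of $\sin(s-t)$ gives the following rule.

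**(F0)** Suppose the Schwartz kernel of $T$, for small $s-t\neq0$, is $\kappa\log|s-t|+(s-t)^{-2}\tilde\kappa$ with $\kappa,\tilde\kappa$ smooth. Then $T_+$ has formal kernel $-\pi i\,\kappa$.

Poles and terms supported on the diagonal contribute only to the differential parts.

### A.2 Standard Facts on Elliptic Boundary Problems

Choose positively oriented collar coordinates $(s,\nu)$, in which $(s,0)$ is the point $X(s)$ and $\nu>0$ in $\Omega$. After multiplication by the Jacobian, $L$ keeps the form (1), with coefficients transforming as tensor densities. In these coordinates $\Lambda_Xf=-F^2u|_{\nu=0}$.

**(F1) Factorization** [19, 20]. For each sign there is a unique $\mathcal M_\pm(\nu)\in\mathfrak F$, smooth in $\nu$ and with leading term $M_\pm\partial$, such that $\partial_\nu-\mathcal M_\pm$ is a right factor of $L$. Its coefficients are found recursively from Sylvester equations. Each depends continuously on finitely many derivatives of the coefficients of $L$. The map $\Lambda_X$ is classical of order one, with symbols
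$$\Lambda_\pm=-(A^{21}\partial+A^{22}\mathcal M_\pm+C^2)\big|_{\nu=0}.$$
For solutions on the side $\nu<0$, the two symbols are exchanged. The error in truncating the symbols to orders greater than $-p$ is bounded from $L^2$ to $H^p$, locally uniformly in admissible $X\in C^\infty$.

Once a sign is fixed, $\equiv$ denotes congruence modulo left multiples of $\partial_\nu-\mathcal M_\pm$. Every differential operator is congruent to a unique $\nu$-dependent element of $\mathfrak F$, and $L\equiv0$.

**(F2) Kernel expansion** [21]. The operator $L$ has a two-sided parametrix $G$ with symbol $\sum_{j\ge0}g_{-2-j}(x,\xi)$, whose terms are homogeneous and rational in $\xi$. Its kernel has the expansion
$$G(x,y)\sim\sum_{j\ge0}\Big(E_j(x,x-y)\log|x-y|+G_j(x,x-y)\Big),$$
$$E_j(x,v)=-\frac1{4\pi^2j!}\int_{|\omega|=1}(iv\cdot\omega)^jg_{-2-j}(x,\omega)\,d\omega , \tag{6}$$
with remainders of arbitrarily high smoothness. Each $G_j(x,v)$ is smooth for $v\ne0$. Since $g_{-2-j}$ has parity $(-1)^j$, we have $G_j(x,\lambda v)=\lambda^jG_j(x,v)$ for all real $\lambda\ne0$.

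We take $E$ to be any smooth function with expansion $\sum_jE_j(x,x-y)$. Comparing logarithmic terms in the two parametrix identities shows that $L_xE$ and $L_y^tE$ vanish to infinite order on the diagonal. Here $L^t$ is the formal transpose, acting on rows.

**(F3) Calderón projector** [22]. Define the Cauchy data of a column $u$ and of a row $v$ by
$$\gamma u=\begin{pmatrix}u\\N_iF^iu\end{pmatrix},\qquad\gamma^tv=\big(N_j(\partial_iv\,A^{ij}-vB^j),\ -v\big),$$
evaluated along $X$. The Calderón projector sends a density $\varphi$ to the interior Cauchy data of $\int_{\mathbb T}\gamma^t_yG\,\varphi\,dt$. It is a matrix of classical operators whose kernel off the diagonal is $\gamma_x\gamma_y^tG$. Modulo smoothing operators, it projects onto the Cauchy data of solutions in $\nu>0$ along those of solutions in $\nu<0$.

## B Proofs for the Theoretical Analysis

### B.1 Geometry-Independent Principal Parts

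**Lemma B.1 (Impedance identities).** *Fix a sign and omit it. Put $\tilde M=(Z-A^{12})(A^{22})^{-1}$ and $\mathcal D=\partial_2-M\partial_1$. Then*
$$F^1=Z\partial_2-\tilde MA^{22}\mathcal D+C^1,\qquad F^2=-Z\partial_1+A^{22}\mathcal D+C^2, \tag{7}$$
$$A^{ij}\xi_i\xi_j=(\xi_2-\tilde M\xi_1)A^{22}(\xi_2-M\xi_1). \tag{8}$$
*The spectra of $M$ and $\tilde M$ are disjoint. The matrix $Z$ is unchanged by orientation-preserving changes of coordinates.*

*Proof.* The quadratic equation for $M$ says that $ZM=A^{11}+A^{12}M$. Expanding the right sides of (7) and (8) gives the left sides. Taking determinants in (8) shows that $\tilde M_\pm$ has the spectrum of $M_\mp$.

Consider first jets at a point with $u=0$ and $\mathcal Du=0$. By (7), they satisfy
$$F^1u\,dx_2-F^2u\,dx_1=Z\,du .$$
The flux form on the left is independent of the oriented coordinates. In new coordinates, $\mathcal Du=0$ takes the same form, with $M$ replaced by a real fractional-linear function of $M$ of positive determinant. This function preserves both half-planes, so by (8) it yields the new matrix $M$. The same jets therefore determine the new impedance, which equals $Z$. ∎

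In particular, $\Lambda_\pm$ has leading term $Z_\pm(X(s))\,\partial$.

*Proof of Theorem 5.1.* Assume (c), and work in collar coordinates. Since $Z$ is constant, (7) gives
$$L=\big(\partial_\nu A^{22}-\partial\,\tilde MA^{22}\big)\,\mathcal D ,$$
where products denote compositions. Uniqueness in (F1) yields $\mathcal M_\pm=M_\pm\partial$, so $\Lambda_\pm=Z_\pm\partial$ exactly. This proves (a) with the stated $\mathcal P$. Clearly (a) implies (b).

Assume (b). For two admissible circles $X,\tilde X$, the inequality $e_{2r}(T+T')\le e_r(T)+e_r(T')$ gives $e_r(\Lambda_X-\Lambda_{\tilde X})=o(1/r)$. By (5), this difference has order at most $-2$. The coefficients of $\partial$, $1$ and $\partial^{-1}$ in $\Lambda_\pm$ are therefore the same for all admissible circles. In particular, $Z_\pm$ is constant.

Use the coordinates $x=x_0+\varepsilon e^{is-\nu}$. As $\varepsilon\to0$, the transformed coefficients converge in $C^\infty$ to those of the system with $A^{ij}$ frozen at $x_0$ and no lower-order terms. That system satisfies (c). Hence the common coefficients of $1$ and $\partial^{-1}$ are zero.

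This applies to all small concentric circles. Write $O_j$ for a series of order at most $j$. For either sign, $F^2\equiv-Z\partial+O_{-2}$ throughout the collar of a small circle. By (7),
$$\mathcal D\equiv K+O_{-2},\qquad F^1\equiv Z\partial_\nu+c+O_{-2},$$
where $K=-(A^{22})^{-1}C^2$ and $c=C^1+\tilde MC^2$. Put $b=B^1+B^2M$. Substitution in (1) gives
$$0\equiv L\equiv(c+b)\,\partial+\big(c'+B^2K+Q\big)+O_{-1}. \tag{9}$$

Through any point there are small circles with any prescribed tangent. Thus $c+b=0$ at every point, in every positively oriented orthonormal frame. By (8), a quarter turn of the frame acts as
$$M\mapsto-M^{-1},\quad\tilde M\mapsto-\tilde M^{-1},\quad(B^1,B^2)\mapsto(B^2,-B^1),\quad(C^1,C^2)\mapsto(C^2,-C^1).$$
So we also have $\tilde M^{-1}c+bM^{-1}=0$. The two relations give $cM=\tilde Mc$. Since the spectra are disjoint, $c=b=0$.

This holds for both signs, and both $M_+-M_-$ and $\tilde M_+-\tilde M_-$ are invertible. Hence $B^j=C^i=0$ everywhere. The order-zero term of (9) then gives $Q=0$. ∎

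### B.2 Mapping Property for General Systems

Put $S=(\Lambda_+-\Lambda_-)^{-1}\in\mathfrak F$. Its leading term is $(Z_+-Z_-)^{-1}\partial^{-1}$. By (F1) and (F3), the positive-frequency symbol of the Calderón projector is the projection onto the graph of $\Lambda_+$ along the graph of $\Lambda_-$:
$$\mathcal C=\begin{pmatrix}1\\\Lambda_+\end{pmatrix}S\,\begin{pmatrix}-\Lambda_-&1\end{pmatrix},\qquad\mathcal C^2=\mathcal C. \tag{10}$$

**Lemma B.2 (Rank of the Calderón projector).** *For every $s$, the matrix $\mathbf M_{\mathcal C}(s)$ has rank $\rho(X(s))$.*

*Proof.* Near the diagonal, $X(s)-X(t)=(s-t)\,\omega(s,t)$ with $\omega$ smooth and nonzero. Apply $\gamma_x\gamma_y^t$ to the expansion in (F2). Every resulting term without a logarithm is homogeneous in $x-y$ of some degree $j\ge-2$ under all real nonzero dilations. On the curve it therefore equals $(s-t)^j$ times a smooth function. Also, $\log|\omega|$ is smooth. By (F0),
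$$\kappa_{\mathcal C}=-\pi i\,\gamma_x\gamma^t_yE .$$

Consider the Taylor series of $E$ at $(X(s),X(s))$. Its rank is the dimension of the span of its coefficient columns, viewed as series in $x$. These columns are formal solutions of $Lu=0$. The curve is noncharacteristic, so $\gamma$ is injective on formal solutions. Applying $\gamma_x$ thus preserves the rank. The same argument applies to the rows, with $L^t$ and $\gamma_y^t$. ∎

For smooth matrix functions $U$ and $W$, write $\mathbf U$ for the block column $(U^{(i)})_{i\ge0}$ and $\mathbf W$ for the block row $(W^{(j)})_{j\ge0}$.

**Lemma B.3 (Constant-rank realization).** *Suppose $\mathbf M_T$ has constant finite rank $\rho$.*

*(a) On $\mathbb R$, the integral part of $T$ equals $U\partial^{-1}W$, where $U$ has $\rho$ columns, $W$ has $\rho$ rows, and $\mathbf U,\mathbf W$ have rank $\rho$ everywhere.*

*(b) The pair is unique up to $(UH,H^{-1}W)$ with $H$ constant.*

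*(c) If $\hat U\partial^{-1}W+U\partial^{-1}\hat W=0$, then $\hat U=UK$ and $\hat W=-KW$ with $K$ constant.*

*Proof.* A nonvanishing minor gives a local smooth factorization $\mathbf M_T=\mathbf U\mathbf W$ through $\mathbb C^\rho$. The factors are not yet known to be jets, but they have smooth one-sided inverses. Therefore
$$\hat{\mathbf U}\mathbf W+\mathbf U\hat{\mathbf W}=0\quad\Longrightarrow\quad\hat{\mathbf U}=\mathbf UK,\quad\hat{\mathbf W}=-K\mathbf W \tag{11}$$
for a smooth matrix $K(s)$.

Let $\Sigma$ be the block shift. Then $\mathbf M_T'=\Sigma\mathbf M_T+\mathbf M_T\Sigma^{\top}$, so (11) applies to $\hat{\mathbf U}=\mathbf U'-\Sigma\mathbf U$ and $\hat{\mathbf W}=\mathbf W'-\mathbf W\Sigma^\top$. Choose an invertible solution of $H'=-KH$, and replace the factors by $\mathbf UH$ and $H^{-1}\mathbf W$. They now satisfy $\mathbf U'=\Sigma\mathbf U$ and $\mathbf W'=\mathbf W\Sigma^\top$, so they are the jets of their first blocks.

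If two jets satisfy $\hat{\mathbf U}=\mathbf UK(s)$, differentiation gives $\mathbf UK'=0$, so $K$ is constant. This proves (b) and, with (11), also (c). By (b), the local factorizations glue over $\mathbb R$. ∎

*Proof of Theorem 5.2(a).* The hypothesis means that
$$\Lambda_\pm=\partial Z_\pm+\tilde b_\pm+c_\pm(\partial-\Theta_\pm)^{-1}d_\pm$$
for some functions $\tilde b_\pm$. Define $f_+=S\,(-\Lambda_-\ \ 1)$ and $f_-=(1\ \ 0)-f_+$. Then $\Lambda_+f_++\Lambda_-f_-=(0\ \ 1)$. Put
$$\zeta=Z_+f_++Z_-f_-,\qquad\xi_\pm=(\partial-\Theta_\pm)^{-1}d_\pm f_\pm .$$
Since $Z_+-Z_-$ is invertible, each $f_\pm$ is a function plus a function times $\zeta$. Moreover,
$$\partial\zeta=(0\ \ 1)-\sum_\pm(\tilde b_\pm f_\pm+c_\pm\xi_\pm),\qquad\partial\xi_\pm=\Theta_\pm\xi_\pm+d_\pm f_\pm .$$
The block column $\Xi=(\zeta,\xi_+,\xi_-)$ thus satisfies $(\partial-\mathsf A)\Xi=\mathsf B$ for matrix functions $\mathsf A,\mathsf B$, where $\mathsf A$ has size $m+q_++q_-$.

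The block rows of $\mathcal C$ are $f_+$ and $\Lambda_+f_+$. Each is a differential operator plus a function times $\Xi=(\partial-\mathsf A)^{-1}\mathsf B$. Hence $\operatorname{rank}\mathbf M_{\mathcal C}\le m+q_++q_-$, and Lemma B.2 gives the claim. ∎

*Proof of Theorem 5.2(b).* We realize $S^{-1}=\Lambda_+-\Lambda_-$ with $\rho-m$ states. We then use $\mathcal C^2=\mathcal C$ to divide these states between $\Lambda_+$ and $\Lambda_-$.

Lemmas B.2 and B.3, together with the orders of the blocks in (10), give
$$\mathcal C=\mathcal C_0+U\partial^{-1}W,\qquad\mathcal C_0=\mathsf a\partial+\mathsf b,$$
$$\mathsf a=\begin{pmatrix}0&0\\\mathsf a_{21}&0\end{pmatrix},\quad\mathsf b=\begin{pmatrix}\mathsf b_{11}&0\\\mathsf b_{21}&\mathsf b_{22}\end{pmatrix},\quad U=\begin{pmatrix}u\\\tilde u\end{pmatrix},\quad W=(\tilde w\ \ w).$$
In particular,
$$S=u\partial^{-1}w,\qquad\Lambda_+S=\mathsf b_{22}+\tilde u\partial^{-1}w. \tag{12}$$
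The leading coefficient $g=uw$ of $S$ is invertible. Hence $\rho\ge m$, and $\mathbb C^\rho=\ker u\oplus\operatorname{ran}w$ at every point.

*Step 1: inverting $S$.* The equation $\Phi'=-wg^{-1}u'\Phi$ keeps $u\Phi$ constant. It therefore has a solution whose $\rho-m$ columns form a basis of $\ker u$ at every point. Write $\Phi'=w\alpha$, where $\alpha=-g^{-1}u'\Phi$.

Define $\Psi$ by $\Psi\Phi=1$ and $\Psi w=0$. Then $\Psi'\Phi=-\Psi\Phi'=0$, so $\Psi'=\beta u$ for a unique smooth $\beta$. It follows that $\partial\,\Psi\,\partial^{-1}w=\beta S$. Using $1=wg^{-1}u+\Phi\Psi$, we obtain
$$\partial^{-1}w=(wg^{-1}+\Phi\partial^{-1}\beta)\,S .$$
Insert this into the identity $\partial S=g+u'\partial^{-1}w$ and into (12). With $\simeq$ denoting equality of integral parts, the result is
$$S^{-1}\simeq\alpha\,\partial^{-1}\beta,\qquad\Lambda_+\simeq(\mathsf b_{22}\alpha+\tilde u\Phi)\,\partial^{-1}\beta. \tag{13}$$

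*Step 2: consequences of $\mathcal C^2=\mathcal C$.* Choose $Y$ with $Y'=WU$. Then $\partial^{-1}WU\partial^{-1}=Y\partial^{-1}-\partial^{-1}Y$. The integral part of $\mathcal C^2=\mathcal C$ reads
$$(\mathsf aU'+\mathsf bU+UY)\,\partial^{-1}W+U\,\partial^{-1}\big(W\mathsf b-(W\mathsf a)'-(Y+1)W\big)=0 .$$
By Lemma B.3(c), there is exactly one choice of the integration constant in $Y$ for which
$$\mathsf aU'+\mathsf bU=-UY,\qquad W\mathsf b-(W\mathsf a)'=(Y+1)W. \tag{14}$$

Let $J=Y^2+Y+W\mathsf aU$. By (14),
$$J'=W(UY+\mathsf aU')+\big((Y+1)W+(W\mathsf a)'\big)U=-W\mathsf bU+W\mathsf bU=0.$$
The differential part of $\mathcal C^2=\mathcal C$ is $\mathcal C_0^2+\mathsf aUW+UW\mathsf a=\mathcal C_0$. Apply it to the function $U$. Since $\mathcal C_0(U)=-UY$ and $\mathcal C_0^2(U)=UY^2-\mathsf aUWU$, we get $UJ=0$. As $J$ is constant and $\mathbf U$ is injective, $J=0$.

We record this together with the first block row of the first identity in (14) and the second block column of the second:
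$$Y^2+Y=-w\,\mathsf a_{21}u,\qquad uY=-\mathsf b_{11}u,\qquad Yw=w(\mathsf b_{22}-1). \tag{15}$$

*Step 3: dividing the states.* By (15), $-Y$ preserves $\ker u$ and is idempotent there. So $Y\Phi=-\Phi\,\mathsf p$ with $\mathsf p^2=\mathsf p$. Differentiate this relation, using $WU\Phi=w\tilde u\Phi$ and (15):
$$w\big[\tilde u\Phi+\mathsf b_{22}\alpha-\alpha(1-\mathsf p)\big]=-\Phi\,\mathsf p' .$$
The two sides take values in complementary subspaces, so both vanish. Thus $\mathsf p$ is constant. Since $w$ is injective, (13) becomes
$$\Lambda_+\simeq\alpha(1-\mathsf p)\,\partial^{-1}\beta,\qquad\Lambda_-=\Lambda_+-S^{-1}\simeq-\alpha\,\mathsf p\,\partial^{-1}\beta. \tag{16}$$

*Step 4: periodicity.* By Lemma B.3(b), $U(s+2\pi)=U(s)T$ and $W(s+2\pi)=T^{-1}W(s)$ for a constant matrix $T$. Uniqueness in (14) gives $Y(s+2\pi)=T^{-1}Y(s)T$.

The frame $T\Phi(s+2\pi)$ spans $\ker u(s)$ and solves the same equation as $\Phi$. It therefore equals $\Phi(s)H$ with $H$ constant and invertible. Consequently
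$$\alpha(s+2\pi)=\alpha(s)H,\qquad\beta(s+2\pi)=H^{-1}\beta(s),\qquad H\mathsf p=\mathsf pH .$$
Choose $\Theta$ commuting with $\mathsf p$ such that $e^{2\pi\Theta}=H$. Then $c=\alpha e^{-s\Theta}$ and $d=e^{s\Theta}\beta$ are periodic, and $e^{s\Theta}\partial^{-1}e^{-s\Theta}=(\partial-\Theta)^{-1}$.

Restricting to $\ker\mathsf p$ and $\operatorname{ran}\mathsf p$ puts (16) in the form (3), with $q_++q_-=\rho-m$. The differential parts of $\Lambda_\pm$ supply $a_\pm$ and $b_\pm$. Both symbols of $\Lambda_X-\mathcal P_X$ vanish, so this operator is smoothing. ∎

*Proof of Theorem 5.2(c).* By (6), the entries $E_{\alpha\beta}(x)=\partial_x^\alpha\partial_y^\beta E(x,x)$ are analytic. They satisfy
$$\partial_iE_{\alpha\beta}=E_{\alpha+e_i,\beta}+E_{\alpha,\beta+e_i}.$$
The derivative of a minor of size $n$ is therefore a linear combination of minors of size $n$, obtained by shifting one row or one column. If all these minors vanish at a point, they vanish there to infinite order, and hence on all of $\mathcal O$. So $\rho$ is constant, and the remaining assertions follow from (a) and (b). ∎

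### B.3 Optimal Low-Rank Approximation

*Proof of Theorem 5.3.* We treat positive frequencies. For negative frequencies, exchange $z$ with $\bar z$, $X'$ with $\overline{X'}$, and $i$ with $-i$. The invariants $h_j$ are the same in both cases.

*The cascade.* For $0\le j\le q$ put $\beta_j=\partial_{\bar z}\tau_j/\tau_j$. Near $\Gamma$, define $\mathcal D_0=1$ and $\mathcal D_{j+1}=(\partial_{\bar z}-\beta_j)\mathcal D_j$. We claim that
$$\partial_z\mathcal D_{j+1}\equiv-h_j\mathcal D_j\qquad(0\le j\le q). \tag{17}$$
For $j=0$ this is $L\equiv0$. For $j\ge1$, use the operator identity $(\partial_{\bar z}-\beta_j)h_{j-1}=h_{j-1}(\partial_{\bar z}-\beta_{j-1})$ and induction:
$$\partial_z\mathcal D_{j+1}=(\partial_{\bar z}-\beta_j)\partial_z\mathcal D_j-(\partial_z\beta_j)\mathcal D_j\equiv-(h_{j-1}+\partial_z\beta_j)\mathcal D_j .$$

Let $w_j\in\mathfrak F$ be congruent to $\mathcal D_j$. In the collar, $\partial=z_s\partial_z+\bar z_s\partial_{\bar z}$, and $\partial_{\bar z}$ is a function multiple of $\partial_\nu-M_+\partial$. Modulo $\equiv$, left multiplication by $\partial_z$ therefore raises the order of a series by exactly one and divides its leading coefficient by $z_s$. By (17), on $\Gamma$ we have
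$$w_j=(-X')^j\,\tau_j\,\partial^{-j}+O_{-j-1}\qquad(0\le j\le q+1). \tag{18}$$
For the same reason, $w_{q+1}=0$ if $h_q$ vanishes near $\Gamma$.

*Part (a).* On $\Gamma$, the weighted normal derivative is $-i\partial+2i\overline{X'}\partial_{\bar z}$. Hence
$$\Lambda_+=-i\partial+2i\overline{X'}w_1 .$$
By (17),
$$\partial w_j=-X'h_{j-1}w_{j-1}+\overline{X'}(\beta_jw_j+w_{j+1})\qquad(1\le j\le q).$$
For $q\ge1$, solving this system gives
$$w_1=-\big[(\partial-\mathsf A_+)^{-1}\big]_{11}X'h_0+\big[(\partial-\mathsf A_+)^{-1}\big]_{1q}\overline{X'}\,w_{q+1}.$$
The first term produces (4). Since $\mathsf A_+$ is tridiagonal, the Neumann series shows that the $(1,q)$ entry has leading term $\overline{X'}^{\,q-1}\partial^{-q}$. By (18),
$$\big(\Lambda_X-\mathcal P_X^{(q)}\big)_+=2i(-1)^{q+1}\tau_{q+1}|X'|^{2q+2}\,\partial^{-2q-1}+O_{-2q-2}.$$
For $q=0$ this follows directly from (18). On both half-lines, the remainder thus has principal symbol
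$$-2\,\tau_{q+1}\,|X'|^{2q+2}\,|n|^{-2q-1}.$$
Formula (5) proves (a). If $h_q$ vanishes near $\Gamma$, then $w_{q+1}=0$, and the remainder is smoothing.

*Parts (b) and (c).* Let $\hat{\mathbf M}$ be the jet matrix of $(\mathcal P_X^{(q)})_+$. Its rank is at most $q$. For $q\geq1$ its entries are $\hat{\mathbf M}_{ij}=\mathsf r_i\mathsf v_j$, where
$$\mathsf r_0=-2i\overline{X'}\,(1,0,\dots,0),\qquad\mathsf r_{i+1}=\mathsf r_i'+\mathsf r_i\mathsf A_+,$$
$$\mathsf v_0=X'h_0\,(1,0,\dots,0)^\top,\qquad\mathsf v_{j+1}=\mathsf v_j'-\mathsf A_+\mathsf v_j .$$
The sub- and superdiagonal entries of $\mathsf A_+$ have no zeros. So $\mathsf r_0,\dots,\mathsf r_{q-1}$ and $\mathsf v_0,\dots,\mathsf v_{q-1}$ form invertible triangular matrices. The leading $q\times q$ block of $\hat{\mathbf M}$ is therefore invertible at every $s$.

Now let $\mathcal P$ be any principal part whose remainder has order at most $-2q-1$, and let $\mathbf M$ be the jet matrix of $\mathcal P_+$. Then $\mathcal P-\mathcal P_X^{(q)}$ has order at most $-2q-1$, so
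$$\mathbf M_{ij}=\hat{\mathbf M}_{ij}\qquad\text{for }i+j\le2q-1 .$$
Hence $\operatorname{rank}\mathbf M\ge q$, which gives $q_+\ge q$. Likewise $q_-\ge q$. This completes (c).

Suppose in addition that $\mathcal P$ has at most $2q$ states. Then $q_+=q_-=q$, so the leading $(q+1)\times(q+1)$ blocks of $\mathbf M$ and $\hat{\mathbf M}$ are both singular. They agree except possibly in the entry $(q,q)$, whose cofactor is nonzero. They therefore agree in that entry too.

The difference of these entries is $(-1)^q$ times the coefficient of $\partial^{-2q-1}$ in $(\mathcal P-\mathcal P_X^{(q)})_+$. The same holds for negative frequencies. The two remainders thus have the same principal symbol, and (5) gives the limit $K_q(X)$.

If instead the remainder of $\mathcal P$ has order greater than $-2q-1$, the lower limit in (b) is infinite, by (5) or by noncompactness. ∎

### B.4 Fixed-Trunk Approximation

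*Proof of Corollary 5.4.* It suffices to consider $p\ge1$. In each case $\mathcal R_X:L^2\to H^p$ is bounded. Parseval's identity and the Cauchy–Schwarz inequality give
$$\|1-S_r\|_{H^p\to L^2}\le Cr^{-p},\qquad\|1-S_r\|_{H^p\to L^\infty}\le Cr^{1/2-p},$$
and the estimate follows.

The multiplier of Theorem 5.1 and the unrolled version of (4) are finite sums of compositions of fixed multipliers and functions that depend continuously on $X$. Their symbols agree with those of $\Lambda_X$ in all orders greater than $-p$. By the last assertion of (F1), $\|\mathcal R_X\|_{L^2\to H^p}$ is locally bounded in $X$, and hence bounded on compact families. ∎
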